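# Budget Perceptrons with neither shrinking nor randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Forgetron stays within a budget of $B$ support vectors by shrinking old weights before discarding them, and the Randomized Budget Perceptron does so by overwriting a random support vector. Both devices are known to act as $L_2$-regularization. We ask whether a Perceptron can do with neither, keeping unit weights and deterministically overwriting one support vector per mistake. The answer depends on whether it may look at the data. For every fixed schedule of replacements and every budget, there is a sequence on which the Perceptron errs forever, although a vector of constant norm has finite hinge loss. In particular, the Randomized Budget Perceptron has no good seed. In contrast, we give a deterministic, data-dependent rule that imitates weight decay without exceeding the budget. It tracks changing hypotheses of norm up to $(1-\varepsilon)\sqrt B$, which is asymptotically the largest possible range.

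## 1. Introduction

An online learner with bounded memory has to forget. The simplest way to forget is that of a cache: once the memory is full, each new item overwrites an old one, and nothing else changes. This paper studies when a kernel Perceptron can be run in this way.

### 1.1. Replacement Perceptrons

We represent a labeled example $(x,y)$ by the vector $z=y\phi(x)$, where $\phi$ is the feature map of a kernel and $\|z\|\le1$. A weight vector $w$ makes a mistake on $z$ if $\langle w,z\rangle\le0$.

A *replacement Perceptron* has $B$ slots, and its weight vector is the sum of the examples stored in them. These examples form the active set. The algorithm changes its state only on a mistake. It then stores the example in an empty slot if there is one, and otherwise overwrites exactly one active example. Its only freedom is the choice of that example.

We compare the number of mistakes $M$ with the performance of a sequence of vectors $u_i$, one per round, of norm at most $U$, where $U\ge1$. We write

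$$L=\sum_i\max(0,1-\langle u_i,z_i\rangle),\qquad S=\sum_i\|u_i-u_{i-1}\|,\qquad \delta=U/\sqrt B$$

for their hinge loss, their shift and their relative norm.

An example of (Dekel et al., 2008) limits what can be proved. Among $B+1$ orthonormal vectors one is always inactive, and presenting it forces a mistake. Their sum, scaled to norm $U\le\sqrt{B+1}$, has

$$L=\left(1-U/\sqrt{B+1}\right)M. \tag{1}$$

So for a deterministic algorithm the coefficient of $L$ in a mistake bound is at least about $1/(1-\delta)$, and no bound exists for $U\ge\sqrt{B+1}$.

### 1.2. Shrinking and randomness

The first budget Perceptrons (Crammer et al., 2004; Weston et al., 2005) chose the vector to remove by deterministic heuristics, and came with no bound in terms of $L$ under a fixed budget. Such bounds were obtained by adding one of two devices.

The Forgetron (Dekel et al., 2008) shrinks the weights before it removes the oldest vector. It competes with norms of order $\sqrt{B/\log B}$. The Randomized Budget Perceptron (RBP) of (Cavallanti et al., 2007) is the replacement Perceptron that overwrites a uniformly random slot. For every $\delta<1$ it has a bound on $\mathbb E[M]$ in which $L$ has coefficient $(1+\delta)/(1-\delta)$ and the shift enters as $S\sqrt B$. The analysis of (Sutskever, 2009) shows that both devices perform $L_2$-regularization: on average, random removal multiplies $w$ by $1-1/B$.

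Later deterministic algorithms remove many vectors at once. The algorithm of (Li & Liao, 2023) removes half of the active set. Ahpatron (Liao et al., 2024) also projects the removed half onto the rest and rescales, and obtains the coefficient $1+O(\delta)$ for a fixed comparison vector with $\delta\le1/4$. Even emptying the active set whenever it overflows works, as one sees by applying the argument of (Novikoff, 1963) between restarts. None of these is a replacement Perceptron.

### 1.3. Doing without both

If removal is a regularizer, does it need randomness to be one? We know of no mistake bound in terms of $L$ for a deterministic replacement Perceptron, and of no general obstruction. We provide both.

Theorem 1 gives a deterministic replacement rule with a tracking bound for every $\delta<1$. It covers the full range of norms of the RBP, and it holds on every sequence rather than in expectation. Up to logarithmic factors, its coefficient of $L$ approaches $1$ as $\delta\to0$, and grows as $\delta\to1$, at the rates dictated by eq. 1.

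Theorem 2 shows that such a rule must look at the data. If the sequence of overwritten slots is fixed in advance, in any manner, then the competitive norm collapses from $\sqrt B$ to an absolute constant.

The rule of Theorem 1 uses the method of conditional expectations (Raghavan, 1988), and its greedy control of sampling error is in the spirit of kernel herding (Chen et al., 2010). General methods for derandomizing online algorithms are known (Ben-David et al., 1994), but they may consult the whole history. That is the difficulty here: the accumulated noise of the RBP is a combination of all past mistakes, and a budget algorithm cannot store it.

## 2. Imitating weight decay by replacement

We will track the noise separately on groups of examples that were active at the same time, since all inner products within such a group are available. Throughout, $C$ denotes an absolute constant whose value may change from line to line, and $B\ge3$ until subsection 3.2.

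Number the mistakes $-B,-B+1,\dots$, so that mistake $0$ is the first to overwrite a slot. Let $A_t$ be the set of active indices before mistake $t\ge0$. Thus $A_0=[-B,0)$ and $A_{t+1}=(A_t\setminus\{e_t\})\cup\{t\}$, where $e_t\in A_t$ is the removed index. For a set $G$ of indices write

$$z(G)=\sum_{s\in G}z_s,\qquad \bar z(G)=(z(G),|G|).$$

The extra coordinate lets us control sums and sizes together. The weight vector is $w_t=z(A_t)$. Each of the first $B$ mistakes adds at most $1$ to the squared norm of the weights, so $\|w_0\|^2\le B$.

Let $n$ be the largest power of two not exceeding $B$, and let $\Lambda=1+\log_2n$. A *cohort* of level $\ell\in\{1,\dots,\Lambda\}$ is an interval $I=[im,(i+1)m)$ with $m=n2^{1-\ell}$ and integer $i\ge0$. We write $\ell_I$ for its level and $T_I=(i+1)m$ for its end. A *left cohort* is one that is the first half of a cohort of the previous level. We also regard $A_0$ as a cohort, with end $0$ and no level.

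Let $\rho=1-1/B$ and $q=e^{-1/(4B)}$. For $t\ge T_I$, define

$$N_I(t)=\bar z(I\cap A_t)-\rho^{\,t-T_I}\,\bar z(I\cap A_{T_I}),\qquad P_I(t)=\|N_I(t)\|^4+264\,|I\cap A_t|^2.$$

The vector $N_I(t)$ is the difference between what remains of the cohort and what weight decay would have left of it. With $t_I=\min(t,T_I+|I|)$, let

$$\Psi_t=\sum_{I:\,T_I\le t}\frac{q^{\,T_I-t}\,P_I(t)}{\sqrt{B|I|}},\qquad 
\Xi_t=\sum_{I\ne A_0:\,T_I\le t}\frac{B\,q^{\,t-t_I}\,\|N_I(t_I)\|^2}{\ell_I^2\,|I|},$$

$$\Phi_t=\|w_t\|^2+\eta\,(\Psi_t+\Xi_t).$$

---

**Algorithm 1** The greedy replacement Perceptron.

Input: budget $B$, parameter $\eta\in(0,1]$.
Run the Perceptron until it has made $B$ mistakes, and set $t\leftarrow0$.
**for** each further example $z$ **do**
&emsp;**if** $\langle w_t,z\rangle\le0$ **then**
&emsp;&emsp;Set $z_t\leftarrow z$, and choose the $e_t\in A_t$ that minimizes $\Phi_{t+1}$ (the oldest, in a tie)
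&emsp;&emsp;Overwrite $z_{e_t}$ with $z_t$, and set $t\leftarrow t+1$
&emsp;**end if**
**end for**

---

Minimizing $\|w_{t+1}\|$ alone would not work. For even $B$, alternating the scalars $-1$ and $+1$ fills the slots and leaves $w=0$. On the constant stream $+1$, that rule would then overwrite $+1$ with $+1$ forever.

Algorithm 1 never consults a removed example. For each active $s$ and each of the at most $\Lambda$ cohorts $I\ni s$, it keeps the numbers $\langle z_s,w_t\rangle$ and $\langle\bar z(\{s\}),\bar z(I\cap A_t)\rangle$. They are updated from the kernel values of the incoming and outgoing examples with the active set. At time $T_I$ it saves a copy of the latter numbers and their sum $\|\bar z(I\cap A_{T_I})\|^2$. These quantities determine $\Phi_{t+1}$ up to a term that does not depend on $e_t$, and cohorts with no active member can be dropped. So the algorithm stores $B$ examples and $O(B\log B)$ scalars, and a mistake costs $O(B)$ kernel evaluations and $O(B\log B)$ arithmetic operations.

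**Lemma 1:**

Let Algorithm 1 be run on an arbitrary sequence.

Let $0\le a\le b$ be times that the run reaches.

Let $J$ be a cohort of level $1$ whose end the run reaches, and for each left cohort $I\subset J$ let $\nu_I=\|N_I(T_I+|I|)\|$.

Then

$$\|w_a\|^2\le CB,\qquad \sum_{t=a}^b\|w_t\|^2\le(1+C\eta)B(b-a+1)+CB^2, \tag{2}$$

$$\left\|\bar z(A_a\cap A_b)-\rho^{\,b-a}\,\bar z(A_a)\right\|\le C\eta^{-1/4}\sqrt B\,e^{-(b-a)/(16B)}, \tag{3}$$

$$\sum_{\text{left }I\subset J}\frac{\nu_I^2}{\ell_I^2\,|I|}\le\frac C\eta. \tag{4}$$

Eq. 3 is the deterministic form of the statement that removal is regularization. What remains of any past weight vector is close to what multiplication by $1-1/B$ on each mistake would have left.

**Proof:**

The minimum of $\Phi_{t+1}$ is at most its mean over a uniformly random $e\in A_t$. We bound this mean term by term.

First, $w_{t+1}=\rho w_t+z_t+(w_t/B-z_e)$. The last summand has mean zero and second moment at most $1-\|w_t\|^2/B^2$. Since $\langle w_t,z_t\rangle\le0$,

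$$\mathbb E\|w_{t+1}\|^2\le(1-2/B)\|w_t\|^2+2.$$

Next, fix a cohort with $T_I\le t$, and write $N=N_I(t)$ and $j=|I\cap A_t|$. Then $N_I(t+1)=\rho N+\xi$, where $\xi=\bar z(I\cap A_t)/B-\bar z(I\cap\{e\})$. We have $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le2j/B$ and $\|\xi\|^2\le8$. Hence

$$\begin{aligned}
\mathbb E\|\rho N+\xi\|^4&\le_1\rho^4\|N\|^4+10\|N\|^2\,\mathbb E\|\xi\|^2+2\,\mathbb E\|\xi\|^4\\
&\le_2(1-2/B)\|N\|^4+(20j\|N\|^2+32j)/B\\
&\le_3(1-1/B)\|N\|^4+132j^2/B.
\end{aligned}$$

- Ineq. 1 expands the fourth power, and uses $\mathbb E\xi=0$ and $(2\rho\langle N,\xi\rangle+\|\xi\|^2)^2\le8\|N\|^2\|\xi\|^2+2\|\xi\|^4$.
- Ineq. 2 uses the bounds on $\xi$, and $\rho^4\le1-2/B$ for $B\ge3$.
- Ineq. 3 uses $20j\|N\|^2\le\|N\|^4+100j^2$ and $j\le j^2$.

Also $\mathbb E|I\cap A_{t+1}|^2=j^2-j(2j-1)/B\le(1-1/B)j^2$. Together these give

$$\mathbb EP_I(t+1)\le\left(1-\tfrac1{2B}\right)P_I(t)\le q^2P_I(t).$$

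A cohort that ends at $t+1$ enters with $N_I=0$. Therefore

$$\mathbb E\Psi_{t+1}\le q\Psi_t+\iota_t,\qquad\text{where}\quad\iota_t=\sum_{I:\,T_I=t+1}264\,|I|^{3/2}/\sqrt B.$$

Among $k$ consecutive times, at most $k/m+1$ are ends of cohorts of length $m$. Summing over the powers of two $m\le B$ shows that any $k$ consecutive values of $\iota_t$ total at most $C(k+B)$.

Finally, consider $\Xi$. At most one cohort per level has $T_I\le t<T_I+|I|$, and for it $\mathbb E\|N_I(t+1)\|^2\le q\|N_I(t)\|^2+2|I|/B$. All other terms are multiplied by $q$, and new terms are zero. So $\mathbb E\Xi_{t+1}\le q\Xi_t+\sum_\ell2/\ell^2\le q\Xi_t+4$.

We conclude that the choice made by Algorithm 1 satisfies

$$\Phi_{t+1}\le(1-2/B)\|w_t\|^2+2+\eta\,\big(q\Psi_t+q\Xi_t+\iota_t+4\big). \tag{5}$$

In particular $\Phi_{t+1}\le q\Phi_t+6+\iota_t$. Since $\Phi_0\le265B$ and $q^B=e^{-1/4}$, unrolling in blocks of $B$ steps gives

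$$\Phi_t\le CB\quad\text{for all }t. \tag{6}$$

This proves the first part of eq. 2. Eq. 5 also gives $(2/B)\|w_t\|^2\le\Phi_t-\Phi_{t+1}+2+\eta(\iota_t+4)$. Summing over $a\le t<b$ and using eq. 6 proves the second part.

For eq. 4, apply eq. 6 to $\Xi_{T_J}$. Every left cohort $I\subset J$ appears there with $t_I=T_I+|I|$ and $q^{\,T_J-t_I}\ge e^{-1/4}$.

For eq. 3, apply eq. 6 to a single term of $\Psi_t$ to get

$$\|N_I(t)\|\le C\eta^{-1/4}\sqrt B\,(|I|/B)^{1/8}\,q^{(t-T_I)/4}.$$

Partition $[-B,a)$ into $A_0$, cohorts of level $1$, and at most one cohort of each other level. Since $A_a\cap A_b=[-B,a)\cap A_b$, the vector in eq. 3 is the sum of $N_I(b)-\rho^{b-a}N_I(a)$ over this partition. As $\rho\le q^{1/4}$, its norm is at most

$$C\eta^{-1/4}\sqrt B\,q^{(b-a)/4}\sum_I(|I|/B)^{1/8}\,q^{(a-T_I)/4}.$$

The last sum is at most a constant. Over level $1$ its second factor decays geometrically, because $n>B/2$. Over the other levels its first factor does. ∎

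## 3. Bounding the number of mistakes

The idea behind both of our bounds is that adding a misclassified example barely increases $\|w\|^2$, while removing $z_e$ changes it by about $-2\langle w,z_e\rangle$. A random $z_e$ points along $w$ on average, so its removal shortens $w$, and Algorithm 1 preserves this effect. But if $z_e$ is known in advance, the data can first turn $w$ against it. The removal then lengthens $w$, and a long $w$ is easy to make err.

For the upper bound we discard the rounds without a mistake, which increases neither $L$ nor $S$. Let $L_G$ be the hinge loss on a set $G$ of mistakes, and let $S_{[a,b)}=\sum_{a<\tau<b}\|u_\tau-u_{\tau-1}\|$.

**Fact 1:**

*If $G\subseteq[a,b)$ and $\|z(G\cap[a,\tau))\|\le R$ for all $a<\tau<b$, then $|G|\le L_G+U\|z(G)\|+R\,S_{[a,b)}$.*

Indeed, $|G|\le L_G+\sum_{s\in G}\langle u_s,z_s\rangle$, and summation by parts gives

$$\sum_{s\in G}\langle u_s,z_s\rangle=\langle u_{b-1},z(G)\rangle+\sum_{a<\tau<b}\big\langle u_{\tau-1}-u_\tau,\;z(G\cap[a,\tau))\big\rangle.$$

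### 3.1. The greedy rule

For $0\le a\le\tau\le t$ we have $z([a,\tau)\cap A_t)=z(A_\tau\cap A_t)-z(A_a\cap A_t)$. So eqs. 2 and 3 give

$$\|z([a,\tau)\cap A_t)\|\le C\eta^{-1/4}\sqrt B, \tag{7}$$

which will supply the number $R$ in fact 1. We choose the sets $G$ in two ways, according to the size of $\delta$.

*Small norms.* Let $\eta=1$, and fix an integer $K\ge1$. Consider a completed cohort $J$ of level $1$. For each left cohort $I\subset J$ let

$$D_I=(I\cap A_{T_I})\setminus A_{T_I+|I|}.$$

These sets, together with $J\cap A_{T_J}$, partition $J$. To see this, assign to $s\in J$ the largest cohort $I\ni s$ with $s\in A_{T_I}$. It exists because $\{s\}$ qualifies. If $I\ne J$, then the parent of $I$ must end later than $I$, so $I$ is a left cohort and $s\in D_I$. Conversely, if $s\in D_I$ then $I$ is the cohort assigned to $s$.

By the definition of $N_I$,

$$\bar z(D_I)=(1-\rho^{|I|})\,\bar z(I\cap A_{T_I})-N_I(T_I+|I|).$$

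Using $1-\rho^{|I|}\le|I|/B$ and eq. 7, we get

$$\|z(D_I)\|\le C|I|/\sqrt B+\nu_I,\qquad|D_I|\le|I|^2/B+\nu_I.$$

The left cohorts of any one level in $J$ are disjoint and have total length $n/2$. Hence eq. 4 and the Cauchy–Schwarz inequality give $\sum_{\ell_I\le k}\nu_I\le Ck^{3/2}\sqrt B$ for every $k\ge1$.

Now apply fact 1 to $J\cap A_{T_J}\subseteq J$ and to each $D_I\subseteq I$ of level at most $K$. Each partial sum of $D_I$ is a difference of two vectors of the form in eq. 7, so we may take $R=C\sqrt B$. The sets $D_I$ of level above $K$ have total size at most $n2^{-K}+C\Lambda^{3/2}\sqrt B$. Adding everything,

$$n\le L_J+CK^{3/2}U\sqrt B+CK\sqrt B\,S_J+n2^{-K}+C\Lambda^{3/2}\sqrt B.$$

The last term can be absorbed. If $K\ge\Lambda/4$, it is at most $CK^{3/2}U\sqrt B$. Otherwise $2^{-K}\ge(2n)^{-1/4}$, and it is at most $Cn2^{-K}$. Since $U\sqrt B\le2\delta n$, we obtain

$$\left(1-C2^{-K}-CK^{3/2}\delta\right)n\le L_J+CK\sqrt B\,S_J. \tag{8}$$

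We sum eq. 8 over the completed cohorts $J$, which contain all but at most $2B$ of the mistakes.

*Large norms.* Let $\delta\le1-\varepsilon$. Take $\eta=c\varepsilon$, where $c$ is an absolute constant so small that $C\eta\le\varepsilon/2$ in eq. 2. By eqs. 2 and 3, there is a positive integer $H\le CB\ln(2/\varepsilon)$ such that for all $t\ge H$,

$$|A_{t-H}\cap A_t|\le\varepsilon B/8,\qquad\|z(A_{t-H}\cap A_t)\|\le\varepsilon\sqrt B/8.$$

Apply fact 1 and eq. 7 to the rest of the active set, $G=A_t\cap[t-H,t)$. Since $U\|w_t\|\le(1-\varepsilon)(B+\|w_t\|^2)/2$, we get

$$\left(1-\frac\varepsilon4\right)B\le L_{[t-H,t)}+\frac{1-\varepsilon}2\left(B+\|w_t\|^2\right)+C\varepsilon^{-1/4}\sqrt B\,S_{[t-H,t)}.$$

Suppose that $M'=M-B-H+1$ is positive, and sum over the $M'$ times $t=H,\dots,M-B$. Each loss and each shift is counted at most $H$ times. By eq. 2, the middle terms total at most $(1-3\varepsilon/4)BM'+CB^2$. Thus

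$$\frac\varepsilon2\,BM'\le H\left(L+C\varepsilon^{-1/4}S\sqrt B\right)+CB^2, \tag{9}$$

which holds trivially if $M'\le0$. Eqs. 8 and 9 prove the following.

**Theorem 1:** *There are absolute constants $C,c>0$ such that the following holds for every $B\ge3$, every finite sequence of examples with $\|z_i\|\le1$, and all comparison vectors with $\|u_i\|\le U$, where $U\ge1$.*

*(a) Algorithm 1 with $\eta=1$ satisfies, for every integer $K\ge1$,*

$$\left(1-C2^{-K}-CK^{3/2}\frac U{\sqrt B}\right)M\le L+CK\,S\sqrt B+2B.$$

*(b) If $U\le(1-\varepsilon)\sqrt B$ with $\varepsilon\in(0,1)$, then Algorithm 1 with $\eta=c\varepsilon$ satisfies*

$$M\le\frac{C\ln(2/\varepsilon)}\varepsilon\left(L+\varepsilon^{-1/4}S\sqrt B+B\right).$$

For a large constant $K$ and small enough $\delta$, part (a) reads $\frac34M\le L+O(S\sqrt B)+2B$. This is the form of Theorem 1 of (Sutskever, 2009), with no expectation and no projection. For small $\delta$, choosing $K=\lceil\log_2(1/\delta)\rceil$ makes the coefficient of $L$ equal to $1+O(\delta\log^{3/2}(1/\delta))$. In part (a) the algorithm needs to know neither $K$ nor $U$.

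### 3.2. Fixed schedules

We now allow any $B\ge1$ and number the mistakes from $1$. A *schedule* is a sequence $\sigma_1,\sigma_2,\dots$ of slots with $\sigma_t=t$ for $t\le B$. Mistake $t$ is written to slot $\sigma_t$, and we call it entry $t$. The schedule alone determines the set $A_t$ of entries stored just before this write. For a sequence of vectors $v$, define the *score*

$$Q_t(v)=\Big\langle v_t,\sum_{s\in A_t}v_s\Big\rangle.$$

Scores add over orthogonal components. If $Q_t(z)\le0$ for every $t$, then by induction the Perceptron errs on every example of $z$. We will build a bounded sequence whose scores are so negative that they stay negative after a common direction is added to the examples.

Call a slot *live* if it is written infinitely often. Let $b\ge1$ be the number of live slots, and choose $t_0>B$ such that only live slots are written from time $t_0$ on. Put

$$d=336,\qquad m=\lfloor b/(22d)\rfloor,$$

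and suppose for now that $m\ge1$.

*A path that turns against the next removal.* Let $g_1,\dots,g_d$ be the standard basis of $\mathbb R^d$, and let $\mathbf 1$ be their sum. Let $F_i\in\mathbb R^d$ have coordinates $F_i(j)=\max(0,\,4-\operatorname{dist}(i,j)/2)$, where the distance is cyclic modulo $d$. Then

$$\langle F_i,\mathbf 1\rangle=32,\qquad\|F_i\|^2=86,\qquad\|F_i-F_{i-1}\|^2=4.$$

Define

$$V_0=\mathbf 1,\qquad V_i=\mathbf 1/2-F_i,\qquad h_i=V_i-V_{i-1}+g_i\qquad(1\le i\le d).$$

For $i\ge2$ the vectors $V_i$ and $V_{i-1}$ have equal norms and are at distance $2$. So $\langle V_i,h_i\rangle=2-3.5$, $\langle V_{i-1},h_i\rangle=-2-3$, and $\|h_i\|\le3$. For $i=1$ we have $h_1=g_1-\mathbf 1/2-F_1$. So $\langle V_1,h_1\rangle=86-84-3.5$, $\langle V_0,h_1\rangle=-199$, and $\|h_1\|^2=194$. In all cases

$$\langle V_{i-1},h_i\rangle\le-\tfrac32,\qquad\langle V_i,h_i\rangle\le-\tfrac32,\qquad\|h_i\|^2\le194. \tag{10}$$

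Moreover, every coordinate of $V_0,\dots,V_d$ is at most $1$.

*Following the path under any schedule.* Cut the times from $t_0$ on into consecutive *windows*, ending each window as soon as $dm$ distinct slots have been written in it. Windows are finite because $dm\le b$. An entry written in a window is *final* if it is the last write to its slot in that window, and *temporary* otherwise.

Fix a window. Split its $dm$ final entries, in order of time, into $d$ groups of $m$. A slot has *class* $j$ in this window if its final entry is in group $j$. Give the window its own copy of $\mathbb R^d$, orthogonal to all other copies. In this copy, the component of $v_s$ is

- $h_j$, if $s$ is the window's final entry in a slot of class $j$;
- $g_j$, if $s$ is overwritten during the window in a slot of class $j$;
- $0$ otherwise.

We bound the scores in this copy. Before the window, only the vectors $g_j$ occur, and each occupies at most $m$ slots. So every score before the window is at most $m$. After the window every score is $0$.

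During the window, a slot of class $j$ holds $g_j$ until its final entry arrives, however often it is rewritten, and holds $h_j$ afterwards. Consider a write preceded by $(i-1)m+r$ final entries of the window, where $0\le r<m$. Since $h_j-g_j=V_j-V_{j-1}$, the stored components sum to

$$(m-r)V_{i-1}+rV_i.$$

If the write is temporary, its score is a coordinate of this vector, and so is at most $m$. If it is final, its component is $h_i$, and by eq. 10 its score is at most $-3m/2$.

A temporary entry has a component in only one copy. A final entry has components in two, those of the windows in which it is written and overwritten. Summed over all copies, the score is therefore at most $m$ for a temporary entry and at most $-3m/2+m=-m/2$ for a final one.

*Paying for the temporary entries.* Add one more coordinate to $v$. Let $\kappa=\sqrt{m/(4b)}$, and set this coordinate to $\kappa$ on final entries, to $-10\kappa$ on temporary entries, and to $0$ before $t_0$.

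Choose $t_1$ such that every live slot is written during $[t_0,t_1)$. At any time $t\ge t_1$, all stored temporary entries belong to the current window, so there are at most $dm\le b/22$ of them. The other live slots hold final entries. The stored values of the new coordinate thus sum to a number between $\kappa(b-11dm)\ge\kappa b/2$ and $\kappa b$.

This adds at most $\kappa^2b=m/4$ to the score of a final entry, and at most $-5\kappa^2b=-5m/4$ to that of a temporary one. Since $100\kappa^2\le1$, we have shown that

$$\|v_t\|^2\le196\ \text{ for all }t,\qquad Q_t(v)\le-m/4\ \text{ for all }t\ge t_1. \tag{11}$$

Entries that are never overwritten have $v_t=0$. If $m=0$, then eq. 11 holds with $v=0$ and $t_1=t_0$.

*Starting from an empty active set.* The early rounds must be mistakes too. Let $f_0,f_1,\dots$ be new orthonormal vectors, and let $p_t=f_t-f_{t-1}$. Since $t-1\in A_t$, we have $Q_t(p)=-1$ for all $t\ge2$. We use this slack to switch $v$ on gradually.

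Choose $t_1<t_2<\cdots$ such that every live slot is written during each stage $[t_k,t_{k+1})$. Let $\alpha_t=0$ for $t<t_1$, and let $\alpha_t=\min(1,k/(400B))$ in stage $k$. For $t\ge t_1$, every $s\in A_t$ with $v_s\ne0$ lies in a live slot, so $|\alpha_s-\alpha_t|\le1/(400B)$. By eq. 11, the sequence $\alpha v=(\alpha_tv_t)$ satisfies

$$Q_t(\alpha v)\le\alpha_t^2\,Q_t(v)+\frac{196B}{400B}<\frac12.$$

Before $t_1$ this score is $0$. From time $t^*=t_{400B+1}$ on, it equals $Q_t(v)$.

Finally, let $\gamma=1/\sqrt{30000}$, let $\gamma_t=\gamma$ for $t\ge t^*$ and $\gamma_t=0$ otherwise, and put

$$z_t=\frac{(\gamma_t,\ \alpha_tv_t,\ p_t)}{\sqrt{200}},\qquad u=\left(\frac{\sqrt{200}}{\gamma},\,0,\,0\right).$$

Then $\|z_t\|\le1$ and $\|u\|<2500$. We have $Q_1(z)=0$, and $200\,Q_t(z)<1/2-1$ for $2\le t<t^*$. For $t\ge t^*$,

$$200\,Q_t(z)\le\gamma^2b-\frac m4-1<\frac b{30000}-\frac b{29568}<0,$$

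because $m+1>b/7392$. Moreover $\langle u,z_t\rangle=1$ for all $t\ge t^*$, so the total hinge loss of $u$ is $t^*-1$. We have proved the following.

**Theorem 2:** *For every budget $B$ and every schedule, there are an infinite sequence of distinct examples in the unit ball of $\ell_2$ and a fixed vector $u$ with $\|u\|<2500$, such that $u$ has finite total hinge loss and the replacement Perceptron that follows the schedule errs in every round.*

Hence no schedule admits any finite mistake bound in terms of $L$, $S$ and $B$ at norm $2500$, however large the budget. All mistakes after the first are strict, so the result does not rely on ties. The labels may also be prescribed freely, by taking $\phi(x_t)=y_tz_t$.

Every outcome of the RBP's coins is a schedule, so every outcome fails on some sequence. Suppose the RBP is driven by a pseudorandom generator with an $r$-bit seed. Applying Theorem 2 to any one seed gives a fixed sequence, with finite hinge loss, on which the expected number of mistakes in $T$ rounds is at least $2^{-r}T$ for all $T$.

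## 4. Conclusions and Discussions

Overwriting one support vector per mistake can regularize a Perceptron with no shrinking and no randomness, but only if the choice depends on the data. The largest competitive norm is $(1+o(1))\sqrt B$ for the best deterministic rule, and $O(1)$ for every fixed schedule. So the RBP owes its guarantee to the unpredictability of its choices, and spreading the removals evenly is no substitute.

Some quantitative gaps remain. Compared with the RBP, Theorem 1 loses logarithmic factors in $1/\delta$ and $1/\varepsilon$, and a factor $\varepsilon^{-1/4}$ in the shift term. We do not know whether a deterministic replacement rule must lose them. We have not optimized any constant, and Theorem 2 goes beyond eq. 1 only when $\sqrt{B+1}$ exceeds $2500$.

Theorem 2 uses unit weights, so it does not apply to the modified RBP of (Sutskever, 2009), whose projection rescales them. It also assumes one removal per mistake. Some assumption of this kind is needed, since periodic restarts ignore the data and succeed. It would be interesting to know whether the theorem extends to all data-independent removal patterns that keep the active set at least half full.
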